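# Local Root Cause Analysis: Tight Worst-Case Bounds on the Size of Conditioning Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Root cause analysis (RCA) asks which causal mechanism changed when a system became anomalous. Lin et al. (2026) show that marginal shifts, together with conditional shifts given Markov boundaries, answer this question without a causal graph. Their method, StableRCA, replaces each boundary by a compact set selected from normal data. We determine how compact such sets can be in the worst case. We work at the population level and under their assumptions, with $d$ variables and one root cause. The root cause has at most $\Delta$ parents, with $\Delta$ fixed, and the rest of the graph is unrestricted.

If each variable is scored using its own set of $s$ variables, chosen from normal data, the best worst-case Top-1 accuracy is $(s/d)^\Delta+O(d^{-1/2})$, and uniformly random sets attain it. Guaranteed identification requires $s\ge d-3$, even when small sets are Markov boundaries up to exponentially small error. If the evidence from all sets is pooled, the threshold falls to $(1+o(1))d^{\Delta/(\Delta+1)}$, attained by the hyperplanes of a finite projective space. Finally, consider discrete models whose normal conditionals and root-cause marginal shift are bounded below by a small constant. For these, letting the anomalous distribution guide the selection lowers the threshold to $\Theta(d^{1-1/k})$, where $k=\lceil(\Delta+1)/2\rceil$.

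## 1 Introduction

A fault in one component of a large system changes the behavior of many others, and RCA must separate the origin of the fault from its consequences. The causal graph is rarely known, so several methods work locally: they give each variable a conditioning set and compare its conditional distribution before and after the failure (Ikram et al., 2025; Lin et al., 2026).

Lin et al. (2026) prove that this approach is sound when every conditioning set contains a Markov boundary. Large sets make estimation difficult, so StableRCA uses stable learning on normal data to select compact ones. This leaves two questions. Can the theorem be extended to compact sets? Could a better selection rule make such sets reliable?

We show that, in the generality of that theorem, both answers are negative. A fault can make a variable depend strongly on a parent that was nearly redundant under normal operation. Normal data need not reveal which parent this will be. Unless that parent is observed, the root cause can look exactly like its descendants. We then determine how much is gained by changing the design of the method.

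All our results concern worst-case performance with a known normal law. Unless stated otherwise, there is one root cause with at most $\Delta$ parents. We make three contributions:

- **Separate scoring.** When sets are chosen from normal data and scored one at a time, no selection rule and no score improve on random sets by more than $O(d^{-1/2})$ in accuracy. Approximate Markov boundaries do not help. Guaranteed identification needs sets of linear size even when every in-degree is at most two.
- **Pooling.** When the sets are still chosen from normal data but their evidence is combined, the limiting accuracy at size $x\,d^{\Delta/(\Delta+1)}$ is exactly $\min\{1,x^{\Delta+1}\}$. The optimal sets ignore the data. At size $(1+o(1))d^{\Delta/(\Delta+1)}$ they also recover any number of non-nested root causes with at most $\Delta$ parents each.
- **Adaptive selection.** For regular discrete models (Section 3), adaptivity replaces $\Delta+1$ by $\lceil(\Delta+1)/2\rceil$ in the threshold $d^{1-1/(\Delta+1)}$. We give an algorithm and a matching lower bound.

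Table 1 summarizes the thresholds.

| Selection uses | Decision uses | Threshold for $s$ | $\Delta=1$ | $\Delta=3$ |
|---|---|---|---|---|
| Normal law | One score per set | $d-3$ or $d-2$ | $d$ | $d$ |
| Normal law | All sets jointly | $(1+o(1))d^{\Delta/(\Delta+1)}$ | $d^{1/2}$ | $d^{3/4}$ |
| Also earlier anomalous observations | All sets jointly | $\Theta(d^{1-1/\lceil(\Delta+1)/2\rceil})$ | $O(1)$ | $d^{1/2}$ |

*Table 1: Set size needed for guaranteed identification with $d-1$ sets. All three rows hold on the same class of $\delta$-regular models, for any sufficiently small fixed $\delta$.*

## 2 Related Work

**RCA without a Known Graph.** The closest work is Lin et al. (2026), whose sufficient condition we show to be essentially necessary for separate scoring in the worst case. RCG ranks variables given possible parents learned before the failure (Ikram et al., 2025), while RCD runs localized tests that use anomalous data (Ikram et al., 2022). Other guarantees concern polytrees (Orchard et al., 2025) or mean-shift interventions (Li et al., 2025; Guo et al., 2026). We know of no earlier lower bound on conditioning-set size in RCA that covers every selection rule and every score.

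**Stable Learning and Markov Boundaries.** Independence-driven reweighting aims to select stable predictors (Shen et al., 2020; Xu et al., 2022). Wan et al. (2026) study the predictive cost of omitting boundary variables. In our example this cost is exponentially small, yet localization fails.

**Restricted Queries.** Kocaoglu (2023) studies causal discovery with small conditioning sets, and Franquesa Monés et al. (2026) bound the number of independence tests that discovery requires. Our queries reveal an entire local distribution, and only the root cause is sought. Our likelihood ratios depend on few variables, which connects the problem to learning junta distributions (Beretta, 2025) and juntas under smoothed Markov random fields (Chandrasekaran and Klivans, 2025). We assume no smoothing. Our adaptive gain comes from the marginal shift of the root cause.

**Borrowed Tools.** Coverings by finite geometries are classical (Gordon et al., 1995), as is information projection (Csiszár, 1975). Our algorithm uses an entropy-decrement argument in the style of Raghavendra and Tan (2012) and Bresler (2015). The adaptive lower bound uses the reference-distribution method of statistical-query bounds (Feldman et al., 2017). Its construction adapts polynomial secret sharing (Shamir, 1979; Blom, 1984) and honest-majority verification (Rabin and Ben-Or, 1989).

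## 3 Problem Formulation

**Notation.** The variables are $X_1,\dots,X_d$, and the outcome is $Y=X_d$. Put $n=d-1$ and $m=\Delta+1$. The normal and anomalous laws are $P$ and $Q$, with densities $p$ and $q$, and $r=q/p$. Subscripts denote marginals, and unmarked expectations are under $P$. Asymptotic statements let $d\to\infty$ with $\Delta\ge1$ and the constant $\delta$ below fixed.

**Normal and anomalous regimes.** The law $P$ comes from a structural causal model with independent noises on an unknown DAG $G$. The law $Q$ arises by replacing the mechanisms of a nonempty set $\mathcal T\subseteq[n]$ of root causes. We use the assumptions of Lin et al. (2026) and add finiteness of one divergence, which is automatic for finite alphabets.

**Assumption 3.1 (Admissible models).**

1. $P$ is faithful to $G$.
2. $p$ and $q$ are positive on a common product support, and $\mathrm{KL}(Q\|P)<\infty$.
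3. Every root cause is an ancestor of $Y$, and none is an ancestor of another.
4. The marginals of $Y$ and of every root cause differ between $P$ and $Q$.

**Proposition 3.2 (Lin et al., 2026, Proposition 4.2).** *In an admissible model, let each $S_j\subseteq[d]\setminus\{j\}$ contain the Markov boundary of $X_j$. Then $\mathcal T$ is the set of $j\in[n]$ for which both the marginal law of $X_j$ and its conditional law given $X_{S_j}$ change.*

Let $\mathcal M$ be the class of admissible models with one root cause $t$, which has at most $\Delta$ parents. Write $R=\{t\}\cup\mathrm{Pa}(t)$. Then $r$ is a function of $X_R$, and $\mathbb E[r\mid X_{\mathrm{Pa}(t)}]=1$. In particular, the joint law of the parents is unchanged.

A model in $\mathcal M$ is *$\delta$-regular* if its variables are discrete, $p(x_j\mid x_{-j})\ge\delta$ for all $j$ and $x$, and $\mathrm{TV}(P_t,Q_t)\ge\delta$. These models form the class $\mathcal M_\delta$.

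**Local procedures.** A procedure knows $P$, may randomize, and has unlimited computation. It observes $Q$ through *windows* $W\subseteq[d]$, each of which reveals $Q_W$. With budget $s$, it may use $n$ windows of at most $s+1$ variables.

- A *separately scored* procedure chooses sets $S_j$ with $|S_j|\le s$, for $j\in[n]$, from $P$ alone. It gives $j$ a score that may depend on $P$, on all one-dimensional marginals of $Q$, and on $Q_{W_j}$, where $W_j=S_j\cup\{j\}$. It returns the highest scorer, breaking ties by an order fixed before the windows are seen.
- A *pooled* procedure chooses its sets in the same way. Its output may be any function of all this information.
- An *adaptive* procedure is a pooled procedure that may choose each window after seeing the earlier ones.

The population version of StableRCA is separately scored, with $s$ the size of its largest set. This remains true for any selector, predictor, loss and importance weighting.

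**Recovery objective.** The accuracy of a procedure is its smallest probability of returning $t$ over the model class. We write $\mathrm{Acc}_{\rm sep}(s)$, $\mathrm{Acc}_{\rm pool}(s)$ and $\mathrm{Acc}_{\rm ad}(s)$ for the best accuracy of each type.

## 4 Main Results

Subsection 4.1 treats separate scoring. Subsections 4.2 and 4.3 then allow pooling and adaptivity in turn. Put $\delta_0=2^{-3\Delta-6}$.

### 4.1 Separate Scoring: Random Sets Are Optimal

**Theorem 4.1.** *Over $\mathcal M$, and over $\mathcal M_\delta$ for every $\delta\le\delta_0$,*
$$\mathrm{Acc}_{\rm sep}(s)=(s/d)^\Delta+O(d^{-1/2}),$$
*uniformly in $0\le s\le n$. Uniformly random conditioning sets attain this value. For $\Delta\ge2$, the formula also holds if the selection may use all one-dimensional marginals of $Q$.*

*Proof sketch.* Take $\Delta=1$. Let every variable be a noisy copy of one random sign, erased with probability $1/2$. The fault pushes $X_t$ up when its parent $X_a$ is present and down when $X_a$ is erased. A correction depending only on $X_a$ normalizes the new mechanism, and this correction shifts all variables other than $X_a$ equally. Once $X_a$ is integrated out, the two pushes cancel, and the anomalous law is the same for every $t$. So at most one candidate can succeed without having selected $a$. Conversely, a likelihood-based score succeeds whenever $S_t$ contains the parents of $t$. Appendix A.2 gives the full proof.

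One might hope that Proposition 3.2 survives when the sets are almost Markov boundaries. It does not.

**Proposition 4.2 (Approximate boundaries fail).** *For $d\ge3$ there is a normal law, with six values per variable, such that:*

1. *every $S\subseteq[d]\setminus\{j\}$ satisfies $I(X_j;X_{-j}\mid X_S)\le0.94^{|S|}+3\cdot2^{-d}$;*
2. *on $2^{-9}$-regular models with this normal law and a one-parent root cause, every separately scored procedure has accuracy at most $(s+1)/(d-2)$.*

*The second bound also holds if each score is computed instead from any number of anomalous samples of its own window. The least budget for guaranteed identification by separate scoring is $d-3$ or $d-2$, over $\mathcal M$ and over $\mathcal M_\delta$ for $\delta\le\delta_0$.*

These examples have a complete causal graph. Sparsity does not remove the obstruction.

**Proposition 4.3 (Sparse graphs).** *Let $h\ge2$ and $d\ge h+2$. Consider admissible models in which every in-degree is at most $h$ and the single root cause has one parent. On these, every separately scored procedure has accuracy at most*
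$$\frac1h+\frac{s}{d-h-1}.$$
*In particular, guaranteed identification at in-degree two requires $s\ge(d-3)/2$.*

Appendix A.3 proves both propositions.

### 4.2 Pooling: Projective Spaces Are Optimal

With pooling, any window can supply evidence about the root cause. The question becomes one of covering.

**Theorem 4.4.** *Let $s=(x+o(1))d^{\Delta/(\Delta+1)}$ with $x>0$. Over $\mathcal M$, and over $\mathcal M_\delta$ for every $\delta\le\delta_0$,*
$$\mathrm{Acc}_{\rm pool}(s)\to\min\{1,x^{\Delta+1}\}.$$
*For $\Delta\ge2$, this also holds if the selection may use all one-dimensional marginals of $Q$.*

*Moreover, there are fixed sets of size $(1+o(1))d^{\Delta/(\Delta+1)}$ with which a pooled procedure recovers $\mathcal T$ in every admissible model whose root causes have at most $\Delta$ parents each.*

*Proof sketch.* In the hard example, two root causes are indistinguishable unless some window contains one of them together with its parents. Counting the $m$-sets covered by $n$ windows gives the upper bound on accuracy. The hyperplanes of an $m$-dimensional projective space cover all $m$-sets with asymptotically no waste. When every root cause is covered together with its parents, information projection reconstructs $Q$, and Proposition 3.2 applies. See Appendix A.4.

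### 4.3 Adaptive Selection: Half the Variables Suffice

A window chosen in advance must cover all of $R$. For regular models, an adaptive procedure makes progress by covering only half of it.

**Theorem 4.5.** *Let $k=\lceil(\Delta+1)/2\rceil$.*

*(a) For every $\delta>0$, a deterministic adaptive procedure with budget $O(d^{1-1/k})$ identifies the root cause in every model of $\mathcal M_\delta$. It uses at most $\Delta+1$ rounds of windows.*

*(b) For $\Delta\ge2$ there is $\delta_1(\Delta)>0$ such that, over $\mathcal M_\delta$ with $\delta\le\delta_1$,*
$$\mathrm{Acc}_{\rm ad}(s)=O\!\left(d\Big(\frac{s+1}{d}\Big)^{k}+\frac1d\right).$$

For $\Delta=1$, part (a) gives windows of constant size.

*Proof sketch.* For (a), split the undiscovered members of $R$ into two halves. Observe each half together with small sets that approximately screen it off. Suppose neither half shows a conditional shift. Then averaging $r$ over the two halves in either order shows that the marginal of $X_t$ barely moves, a contradiction. For (b), we build a noisy secret-sharing scheme on $2k-1$ variables. Any window meeting fewer than $k$ of them sees a law that does not depend on the root cause or its parents. See Appendices A.5 and A.6.

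## 5 Conclusions

Under the assumptions of Lin et al. (2026), a better selector or score cannot make compact, separately scored conditioning sets reliable in the worst case. Pooling reduces the required size polynomially. For regular models, selection guided by the anomalous law reduces it again. We have determined all three thresholds.

**Limitations and Future Work.** These are worst-case results, and they do not contradict the empirical performance of StableRCA. Our hard laws are discrete. Apart from Proposition 4.3, they have complete graphs. They do not settle the thresholds for linear Gaussian or additive-noise models. Our positive results assume exact distributions, and the constant in Theorem 4.5(a) is very large. Finite-sample versions, and adaptive selection with several root causes, are not treated here.

## References

- Beretta, L. (2025). New statistical and computational results for learning junta distributions. arXiv:2505.05819.
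- Blom, R. (1984). An optimal class of symmetric key generation systems. *EUROCRYPT*.
- Bresler, G. (2015). Efficiently learning Ising models on arbitrary graphs. *STOC*.
- Chandrasekaran, G. and Klivans, A. (2025). Learning juntas under Markov random fields. arXiv:2506.00764.
- Csiszár, I. (1975). I-divergence geometry of probability distributions and minimization problems. *Annals of Probability*.
- Feldman, V., Grigorescu, E., Reyzin, L., Vempala, S. and Xiao, Y. (2017). Statistical algorithms and a lower bound for detecting planted cliques. *Journal of the ACM*.
- Franquesa Monés, M., Zhang, J. and Uhler, C. (2026). On the number of conditional independence tests in constraint-based causal discovery. arXiv:2603.21844.
- Gordon, D., Kuperberg, G. and Patashnik, O. (1995). New constructions for covering designs. *Journal of Combinatorial Designs*.
- Guo, X. et al. (2026). Discovering multiple root causes with few anomalous samples. arXiv:2612.09795.
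- Ikram, A. et al. (2022). Root cause analysis of failures in microservices through causal discovery. *NeurIPS*.
- Ikram, A. et al. (2025). Root cause analysis of failures from partial causal structures. *UAI*.
- Kocaoglu, M. (2023). Characterization and learning of causal graphs with small conditioning sets. *NeurIPS*.
- Li, J. et al. (2025). Root cause discovery via permutations and Cholesky decomposition. *Journal of the Royal Statistical Society B*.
- Lin, X., Tagliapietra, N., Li, K., Halilaj, L., Luettin, J. and Cui, P. (2026). StableRCA: Mechanism-level root cause analysis without global graph discovery. arXiv:2606.05636.
- Meek, C. (1995). Strong completeness and faithfulness in Bayesian networks. *UAI*.
- Orchard, W. R. et al. (2025). Root cause analysis of outliers with missing structural knowledge. *NeurIPS*.
- Rabin, T. and Ben-Or, M. (1989). Verifiable secret sharing and multiparty protocols with honest majority. *STOC*.
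- Raghavendra, P. and Tan, N. (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*.
- Shamir, A. (1979). How to share a secret. *Communications of the ACM*.
- Shen, Z., Cui, P., Zhang, T. and Kuang, K. (2020). Stable learning via sample reweighting. *AAAI*.
- Wan, S., Gorantla, A., Liu, H. and Candan, K. S. (2026). The good, the bad, and the ugly of Markov boundary for tabular prediction. arXiv:2605.29411.
- Xu, R. et al. (2022). A theoretical analysis on independence-driven importance weighting for covariate-shift generalization. *ICML*.

## A Theoretical Analysis

Each impossibility proof uses a finite family of models sharing one normal law. We fix the procedure's random seed and bound the fraction of the family on which it succeeds. Averaging over the seed then bounds its accuracy.

### A.1 Hiding the Root Cause

**From a ratio to a model.** Let $P$ be a positive discrete law that is Markov and faithful to $G$. Let $t$ be an ancestor of $Y$ with parent set $A$. Suppose $r(x_t,x_A)>0$ and $\mathbb E[r\mid X_A]=1$. Then $Q=rP$ arises by replacing $p(x_t\mid x_A)$ with $r\,p(x_t\mid x_A)$. Each conditional can be realized by a structural equation with its own independent noise. The model is therefore admissible if $X_t$ and $Y$ shift. Auxiliary variables used to describe $P$ are not part of this causal model.

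**Faithfulness.** We always take $X_v=(Z_v,\xi_v)$, where the binary vector $\xi$ is independent of $Z$. A conditional independence among the $X_v$ implies the same one among the $\xi_v$. So if both vectors factorize over $G$ and $\xi$ is faithful to $G$, then so is $X$.

Except in Proposition 4.3, the law of $\xi$ is proportional to $1+\mathbf 1\{\xi=(1,\dots,1)\}$. Given $\xi_S=(1,\dots,1)$, any two other bits have three equally likely values and one more likely value. They are therefore dependent, and $P$ is faithful to every complete DAG. We order that DAG as $A$, then $t$, then the remaining variables. Every full conditional of $\xi$ is at least $1/3$.

**Noisy copies.** A *noisy copy* of a sign $U$ is $Z=\varepsilon\sigma U$. Here $\varepsilon$ is a fair bit and $\sigma$ is a sign with mean $1/2$, both fresh and independent. Each value of $Z$ has conditional probability at least $1/8$. Also $\mathbb E[Z\mid U]=U/4$, and $\mathbb E[U\mid Z]=Z/2$ when $U$ is uniform.

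**Lemma A.1.** *Let $P$ be positive, with $|Z_v|\le1$ for all $v$. Let $A\ne\varnothing$ and $V_0$ be disjoint subsets of $[n]$. Suppose that each $Z_a^2$, $a\in A$, is a fair bit independent of $X_{-a}$, and that the law of $Z$ is invariant under permutations of $V_0$. For $t\in V_0$, put*
$$g_A=\prod_{a\in A}(2Z_a^2-1),\qquad \mu_A=\mathbb E[Z_t\mid X_A],\qquad r_{A,t}=1+\tfrac12g_A(Z_t-\mu_A).$$
*Then $r_{A,t}>0$ and $\mathbb E[r_{A,t}\mid X_A]=1$. The laws $Q_{A,t}=r_{A,t}P$ satisfy:*

1. *$Q_{A,t}$ and $Q_{A,u}$ agree on every window containing neither $A\cup\{t\}$ nor $A\cup\{u\}$;*
2. *for $v\notin A$, the mean of $Z_v$ changes by $-\frac12\mathbb E[g_A\mu_AZ_v]$.*

*Proof.* Positivity follows from $|\mu_A|<1$, and the normalization is immediate. By symmetry, $\mu_A$ does not depend on $t$, so
$$r_{A,t}-r_{A,u}=\tfrac12g_A(Z_t-Z_u).$$
If the window misses some $a\in A$, the conditional mean of this difference vanishes because $\mathbb E[g_A\mid X_{-a}]=0$. Otherwise the window contains $A$ and misses both $t$ and $u$. The conditional mean then vanishes on exchanging $Z_t$ and $Z_u$. The second claim follows from $\mathbb E[g_AZ_tZ_v]=0$. ∎

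Fix $A$ and the conditioning sets. By the lemma, the one-dimensional marginals of $Q_{A,t}$ do not depend on $t$. Neither does the score of any $u\in V_0$ with $A\not\subseteq S_u$. Only the highest-ranked such $u$ can be returned. Hence, for separate scoring,
$$\#\{t\in V_0:\text{success on }Q_{A,t}\}\le1+\#\{t\in V_0:A\subseteq S_t\}.\tag{1}$$
Similarly, all $t$ for which no window contains $A\cup\{t\}$ give identical inputs to a pooled procedure. Hence, for pooling,
$$\#\{t\in V_0:\text{success on }Q_{A,t}\}\le1+\#\{t\in V_0:A\cup\{t\}\subseteq W_j\text{ for some }j\}.\tag{2}$$

**The main family.** Partition $[n]$ into groups $V_1,\dots,V_\Delta$ of size $L$ and a group $V_0$ of size $K=n-\Delta L$. Let $U_1,\dots,U_\Delta$ be independent uniform signs, and put $U_0=\prod_{i\ge1}U_i$. Each $Z_v$ with $v\in V_i$ is a noisy copy of $U_i$, and $Z_d$ is a noisy copy of $U_0$. The family consists of the laws $Q_{A,t}$, where $t\in V_0$ and $A$ has one element from each of $V_1,\dots,V_\Delta$.

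Write $Z^A=\prod_{a\in A}Z_a$ and $\theta=2^{-\Delta-2}$. Then $\mu_A=\theta Z^A$ and $g_AZ^A=Z^A$. For $v\in V_0\cup\{d\}$, the mean of $Z_v$ changes by
$$-\tfrac12\theta\,\mathbb E[Z^AZ_v]=-\tfrac12\theta^2\,2^{-\Delta}=-2^{-3\Delta-5}.$$
All full conditionals of $P$ are at least $1/24$. So every member of the family is admissible and $\delta_0$-regular.

For $\Delta\ge2$, the one-dimensional marginals do not depend on $A$ either. Indeed, for every $v$,
$$\mathbb E[r_{A,t}\mid X_v]=1-\tfrac12\theta\,\mathbb E[Z^A\mid X_v].$$
For $v\in V_0\cup\{d\}$, this is the same for all $A$ by symmetry. For $v\in V_i$ with $i\ge1$, it equals one, because $Z^A$ has an independent mean-zero factor from another group. Revealing these marginals to the selector therefore gives it no information about $(A,t)$.

### A.2 Proof of Theorem 4.1

**Upper bound on accuracy.** For uniformly random $A$ and any $S$ with $|S|\le s$, the AM–GM inequality gives
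$$\Pr(A\subseteq S)=\prod_{i=1}^\Delta\frac{|S\cap V_i|}{L}\le\Big(\frac{s}{\Delta L}\Big)^\Delta.$$
By (1), the accuracy is at most $(s/\Delta L)^\Delta+1/K$. Taking $L=\lfloor(n-\sqrt n)/\Delta\rfloor$ gives $(s/d)^\Delta+O(d^{-1/2})$.

**Attainment.** Put $\mathsf D(W)=\mathrm{KL}(Q_W\|P_W)$. Give $j$ the score $\mathsf D(W_j)$ if $\mathsf D(\{j\})>0$ and $\mathsf D(W_j)>\mathsf D(S_j)$. Otherwise give it score zero. We claim that $t$ wins strictly whenever $\mathrm{Pa}(t)\subseteq S_t$.

By the chain rule, $\mathsf D(W)\le\mathsf D([d])$, with equality exactly when $r$ is almost surely a function of $X_W$. In that case $r$ is a function of $X_{W\cap R}$. To see this, note that $P$ is equivalent to the product of its marginals. Under that product law, conditional expectations given sets of coordinates commute; apply this to $r/(1+r)$.

If $\mathsf D(S_t)=\mathsf D([d])$, then $r$ is a function of $X_{\mathrm{Pa}(t)}$. This forces $r=1$, which is false. Since $R\subseteq W_t$, the score of $t$ is thus $\mathsf D([d])>0$.

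Suppose $j\ne t$ had the same score. Its marginal shifts, so $j\notin R$. Then $r$ is a function of $X_{W_j\cap R}$, and $W_j\cap R\subseteq S_j$. This gives $\mathsf D(S_j)=\mathsf D(W_j)$, so the score of $j$ is zero, a contradiction.

A uniformly random $s$-subset of $[d]\setminus\{t\}$ contains $\mathrm{Pa}(t)$ with probability at least $\binom s\Delta/\binom n\Delta=(s/d)^\Delta-O(1/d)$. ∎

### A.3 Proofs of Propositions 4.2 and 4.3

**Proposition 4.2.** Use the normal law of the main family with $\Delta=1$. All $Z_v$ are then noisy copies of one sign $U$.

The conditional mutual information is the sum of a $Z$ term and a $\xi$ term. The $Z$ term is at most $\mathrm H(U\mid Z_S)$. The binary entropy of $\pi$ is at most $2\sqrt{\pi(1-\pi)}$, so
$$\mathrm H(U\mid Z_S)\le\sum_{z_S}\sqrt{p(z_S\mid U=1)\,p(z_S\mid U=-1)}=\Big(\tfrac12+\tfrac{\sqrt3}4\Big)^{|S|}\le0.94^{|S|}.$$
The $\xi$ term is at most $\log2-\mathrm H(\xi_j\mid\xi_{-j})$. This is at most $3\cdot2^{-d}$, since $\xi_j$ is conditionally uniform unless all other bits equal one.

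For each $a\in[n]$, apply Lemma A.1 with $A=\{a\}$ and $V_0=[n]\setminus\{a\}$. Summing (1) over $a$ bounds the number of successes by $n+ns$, among $n(n-1)$ models. This gives the bound $(s+1)/(d-2)$.

With samples, the scores of all $u$ with $a\notin S_u$ are jointly functions of samples of $X_{-a}$. The law of those samples does not depend on $t$. So the success probabilities of these $u$ sum to at most one, and (1) holds in expectation.

Accuracy one therefore requires $s\ge d-3$. The choice $S_j=[n]\setminus\{j\}$ has size $d-2$, and it always succeeds by Appendix A.2. ∎

**Proposition 4.3.** Let $V_0=[h]$ be a clique of hubs. Join each remaining vertex, called a leaf, to all hubs. Let $G_0$ orient this graph with the hubs first.

The hub values $Z_u$ are independent uniform signs. Each leaf is a noisy copy of an independently and uniformly chosen hub. Take $\xi$ positive, Markov and faithful to $G_0$. Such a law exists because almost every discrete parameterization of a DAG is faithful (Meek, 1995).

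For a leaf $a\ne d$ and a hub $t$, orient the graph in the order $a$, $t$, other hubs, other leaves. This DAG has in-degree at most $h$. Like $G_0$, it has no v-structures, so the two are Markov equivalent. In it, $t$ is a parent of $Y$ and has the single parent $a$.

Lemma A.1 applies with $A=\{a\}$ and $\mu_A=Z_a/(2h)$. Both $X_t$ and $Y$ shift, because $\mathbb E[Z_aZ_t]=1/(4h)$ and $\mathbb E[Z_aZ_d]=1/(16h)$ are nonzero. Summing (1) over $a$ gives at most $(d-h-1)+hs$ successes among $h(d-h-1)$ models. ∎

### A.4 Proof of Theorem 4.4

**Upper bound on accuracy.** Use the main family with $L=\lfloor n/m\rfloor$, so that $K\ge L$. By AM–GM, a fixed window contains a uniformly random $A\cup\{t\}$ with probability at most $((s+1)/mL)^m$. By (2),
$$\mathrm{Acc}_{\rm pool}(s)\le n\Big(\frac{s+1}{mL}\Big)^m+\frac1K=x^m+o(1).$$

**The covering.** Let $\mathfrak p$ be the largest prime with $1+\mathfrak p+\dots+\mathfrak p^m\le n$. The prime number theorem gives $\mathfrak p=(1-o(1))n^{1/m}$. Projective $m$-space over $\mathbb F_{\mathfrak p}$ has at most $n$ hyperplanes. Each contains at most a fraction $1/\mathfrak p$ of the points, and any $m$ points lie in one of them.

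Send each element of $[n]$ to an independent uniform point, and call the preimage of a hyperplane a *block*. Every set of at most $m$ elements lies in a block. By Chernoff's inequality and a union bound, some outcome has all blocks of size at most $b=(1+o(1))n^{1-1/m}$. Fix this outcome. Assign the blocks to distinct candidates $j$, and let $S_j$ be the assigned block with $j$ removed.

**Reconstruction.** Suppose each root cause lies in some window together with its parents. Write $r=\prod_{t\in\mathcal T}r_t$, where $r_t$ is the ratio of the two mechanisms of $t$. Each $\log r_t$ is $Q$-integrable. Its negative part is integrable because $\mathbb E_Q[1/r_t]=1$, and the sum of the logarithms has finite mean.

Let $Q'$ be any law with the observed window marginals and $\mathrm{KL}(Q'\|P)<\infty$. Each $r_t$ is a function of one window, so $\mathbb E_{Q'}\log r=\mathbb E_Q\log r$. Therefore
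$$\mathrm{KL}(Q'\|P)=\mathrm{KL}(Q'\|Q)+\mathrm{KL}(Q\|P).$$
Thus $Q$ is the unique law with these marginals that minimizes the divergence from $P$. Proposition 3.2, with $S_j=[d]\setminus\{j\}$, then recovers $\mathcal T$. Since $Y$ is never a parent of a root cause, the blocks cover all the required sets. This proves the last assertion of the theorem.

For $s<b$, replace each block larger than $s$ by a uniformly random $s$-subset. The set $R$ remains covered with probability at least $\binom sm/\binom bm$. The resulting accuracy is at least $\min\{1,x^m\}-o(1)$. ∎

### A.5 Proof of Theorem 4.5(a)

Here $C$ denotes constants depending only on $\Delta$ and $\delta$, and $\eta>0$ is chosen at the end. Regularity implies that every alphabet has at most $1/\delta$ values and that $r\le1/\delta$. Put
$$\rho_W=q_W/p_W=\mathbb E[r\mid X_W].$$
This function is known whenever $W$ lies in an observed window.

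**Resetting coordinates.** Let $X^{B\leftarrow z}$ be $X$ with its coordinates in $B$ set to $z$. Since $p(z\mid x_{-B})\ge\delta^{|B|}$, every $f\ge0$ satisfies
$$\mathbb Ef(X^{B\leftarrow z})\le\delta^{-|B|}\,\mathbb Ef(X).$$
Now let $f$ be vector-valued, and let $|B|\le m$. Suppose that for each $b\in B$ there is a function $f_b$, not depending on $x_b$, with $\mathbb E\|f-f_b\|_1\le\tau$. Resetting $b$ alone changes $f$ by at most $(1+1/\delta)\tau$ in expectation. Resetting the coordinates one at a time and using the last display gives
$$\mathbb E\|f(X)-f(X^{B\leftarrow z})\|_1\le C\tau.\tag{3}$$

**Screening and flagging.** Say that $S\not\ni b$ *screens* $b$ if $I(X_b;X_D\mid X_S)\le\eta$ for every $D\not\ni b$ with $|D|\le m$. This property depends only on $P$. By Pinsker's and Jensen's inequalities, it implies
$$\mathbb E\big\|P(X_D=\cdot\mid X_{S\cup\{b\}})-P(X_D=\cdot\mid X_S)\big\|_1\le\sqrt{2\eta}.\tag{4}$$

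*Flag* $b$ if some observed window contains a set $S\cup\{b\}$ such that $S$ screens $b$ and
$$\mathbb E|\rho_{S\cup\{b\}}-\rho_S|>\sqrt{2\eta}/\delta.$$
Every flagged variable belongs to $R$. Indeed, if $b\notin R$, then (4) with $D=R\setminus S$ and the bound $r\le1/\delta$ rule out this inequality.

**Neighborhoods.** Put $n_0=0$, $n_{i+1}=mn_i+2m$ and $i_*=\lceil m\log(1/\delta)/\eta\rceil$. Let $S_b^i$ minimize $\mathrm H(X_b\mid X_S)$ over sets $S\not\ni b$ with $|S|\le n_i$. Call the minimum $v_b(i)$. Define
$$\Gamma(b)=\{b\}\cup\bigcup_{i<i_*}S_b^i.$$
Its size is bounded independently of $d$. Extend $\Gamma$ to sets by taking unions, and write $\Gamma^m$ for its $m$-fold iterate.

The sum $\sum_{b\in R}v_b(i)$ is nonnegative, nonincreasing in $i$, and at most $m\log(1/\delta)$. So some $i<i_*$ satisfies $v_b(i)-v_b(i+1)\le\eta$ for all $b\in R$. Fix this $i$ for the analysis. Then, for $b\in R$,
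$$\text{every }S\text{ with }S_b^i\subseteq S,\ b\notin S\text{ and }|S|\le mn_i+m\text{ screens }b.\tag{5}$$
This holds because $\mathrm H(X_b\mid X_S)\le v_b(i)$ and $\mathrm H(X_b\mid X_{S\cup D})\ge v_b(i+1)$.

**The procedure.** Divide $[d]$ into $\lfloor(n/m)^{1/k}\rfloor$ nearly equal parts, and start with $J=\varnothing$. In each round:

1. Observe $J\cup\Gamma^m(B)$ for every union $B$ of at most $k$ parts.
2. Choose a flagged variable outside $J$.
3. If its marginal has shifted, return it. Otherwise add it to $J$.

The only shifted member of $R$ is $t$, so $J\subseteq\mathrm{Pa}(t)$ throughout. Provided step 2 always succeeds, the procedure returns $t$ within $m$ rounds. It uses at most $n$ windows, each of size $O(d^{1-1/k})$.

**Progress.** Suppose no variable outside $J$ is flagged. Split $R\setminus J$ into two sets of size at most $k$, with $t$ in the first. Enlarge each set by repeatedly adding $S_b^i\cap(R\setminus J)$ for its members $b$. This stabilizes within $m-1$ steps, at sets $B_1$ and $B_2$. For $e=1,2$, put
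$$W_e=J\cup B_e\cup\bigcup_{b\in B_e}S_b^i,\qquad D_e=R\setminus W_e.$$
Each $W_e$ lies in an observed window and satisfies $W_e\cap R=J\cup B_e$. The sets $D_1$, $D_2$ and $B_1\cap B_2$ partition $R\setminus J$.

Let $\kappa_e(y\mid x)=P(X_{D_e}=y\mid x_{W_e})$. By (5), $W_e\setminus\{b\}$ screens every $b\in B_e$. By (4) and the absence of flags, (3) applies on $B_e$ to both $\kappa_e$ and $\rho_{W_e}$, with $\tau=\sqrt{2\eta}/\delta$. For each value $z$ of $X_{B_e}$,
$$\rho_{W_e}(x^{B_e\leftarrow z})=\sum_y\kappa_e(y\mid x^{B_e\leftarrow z})\,r(x_J,z,y).$$
There are at most $\delta^{-m}$ such values. Hence
$$\mathbb E\max_z\Big|\rho_{W_e}(X)-\sum_y\kappa_e(y\mid X)\,r(X_J,z,y)\Big|\le C\sqrt\eta.\tag{6}$$

Let $X$ and $X'$ have law $P$, agree on $J$, and be conditionally independent given $X_J$. Fix a value $z_0$ on $B_1\cap B_2$. With $y$ ranging over values on $D_1$ and $y'$ over values on $D_2$, set
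$$\Phi=\sum_{y,y'}\kappa_1(y\mid X)\,\kappa_2(y'\mid X')\,r(X_J,y,y',z_0).$$
The pair $(y',z_0)$ is a value on $B_1$. Summing over $y$ first and using (6) gives $\mathbb E|\Phi-\rho_{W_1}(X)|\le C\sqrt\eta$. Summing over $y'$ first gives $\mathbb E|\Phi-\rho_{W_2}(X')|\le C\sqrt\eta$.

Since $J\subseteq\mathrm{Pa}(t)$, we have $\mathbb E[\rho_{W_2}(X')\mid X]=\rho_J(X)=1$. Jensen's inequality now yields
$$2\delta\le2\,\mathrm{TV}(P_t,Q_t)\le\mathbb E|\rho_{W_1}-1|\le C\sqrt\eta.$$
This is a contradiction once $\eta$ is small enough in terms of $\Delta$ and $\delta$. ∎

### A.6 Proof of Theorem 4.5(b)

Put $\ell=k-1=\lfloor\Delta/2\rfloor\ge1$ and $b=2\ell$.

**Lemma A.2.** *There are finite-valued variables $U,Z_0,\dots,Z_b$ and functions $F(Z_0,\dots,Z_b)$ and $\psi(U)$ with the following properties. The $Z_i$ are conditionally independent given $U$, with strictly positive conditional laws, and:*

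1. *$\mathbb E[F\mid U,Z_J]=\psi(U)$ whenever $J\subseteq\{0,\dots,b\}$ and $|J|\le\ell$;*
2. *$\mathbb E[F\mid Z_1,\dots,Z_b]=0$;*
3. *$\mathbb E[\psi(U)\mid Z_0]$ is not identically zero.*

**Deduction of the theorem.** Partition $[n]$ into groups $V_0,\dots,V_b$, each of size at least $L=\lfloor n/(b+1)\rfloor$. Given $U$, draw all variables independently. Those in $V_i$ follow the conditional law of $Z_i$, and variable $d$ follows that of $Z_0$. Attach the bits $\xi$ as in Appendix A.1.

Choose $t\in V_0$, and let $A$ have one element from each other group. Put
$$r_{A,t}=1+\lambda F(Z_t,Z_A),\qquad\lambda=1/(2\|F\|_\infty).$$
By property 2, this defines an intervention on $t$ with $b\le\Delta$ parents. By property 1, any window $W$ meeting $A\cup\{t\}$ in at most $\ell$ variables has likelihood ratio
$$1+\lambda\,\mathbb E[\psi(U)\mid X_W].\tag{7}$$
This does not depend on $(A,t)$. It applies in particular to single variables. So property 3 shows that $X_t$ and $Y$ shift by a constant amount, and the models are $\delta_1(\Delta)$-regular.

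Run the procedure with every answer given by (7). This fixes $n$ windows and one output. The actual run is identical unless some window meets $A\cup\{t\}$ in at least $k$ variables. For uniformly random $(A,t)$, each window does so with probability at most $((s+1)/L)^k$. The accuracy is therefore at most $n((s+1)/L)^k+1/L$. ∎

**Proof of Lemma A.2.** Below, $C$ depends only on $\ell$, and all norms are supremum norms. We choose $N$ large and then $\nu\in(0,1/N]$ small.

*Step 1: The variables.* Take a finite field $\mathbb F$ with disjoint subsets $\mathbb F_1,\dots,\mathbb F_b\subseteq\mathbb F\setminus\{0\}$ of size $N$. Let $U$ be uniform on the set $\mathcal U$ of symmetric bivariate polynomials of degree at most $\ell$ in each variable.

A *share* of type $i$ is a pair $(\alpha,\varphi)$, where $\alpha\in\mathbb F_i$ and $\varphi$ is a univariate polynomial of degree at most $\ell$. It *fits* $u\in\mathcal U$ if $\varphi=u(\alpha,\cdot)$. For $i\ge1$, the variable $Z_i$ is:

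- blank, with probability $1/2$;
- a uniform type-$i$ share fitting $U$, with probability $(1-\nu)/2$;
- a uniform type-$i$ share, called noise, with probability $\nu/2$.

Let $Z_0$ equal $U$ with probability $1/2$, and be uniform on $\mathcal U$ otherwise. Put $\psi(u)=\mathbf 1\{u(0,0)=0\}-1/|\mathbb F|$. Then $\mathbb E[\psi(U)\mid Z_0]=\psi(Z_0)/2$, which gives property 3.

From now on write $Z=(Z_1,\dots,Z_b)$, and let $P_u$ be its law given $U=u$. Say that $z$ *decodes* to $u$ if at least $\ell+1$ of its entries fit $u$. By interpolation, $\ell+1$ shares of distinct types fit at most one polynomial. So each $z$ decodes to at most $2^b$ polynomials. We need two further facts for $J\subseteq[b]$ with $|J|\le\ell$.

First,
$$\mathbb E[\psi(U)\mid Z_J]=0.\tag{8}$$
Indeed, given the at most $\ell$ points $\alpha_i$ involved, put $\pi(x)=\prod_i(1-x/\alpha_i)$. Adding $c\,\pi(x)\pi(y)$ to $U$ preserves its law and these shares, and it adds $c$ to $U(0,0)$.

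Second, for every $u$ and every value $z_J$,
$$P_u(Z\text{ decodes to some }u'\ne u\mid Z_J=z_J)\le C/N.\tag{9}$$
Except with probability $b\nu$, no entry outside $J$ is noise. In that case, suppose $\ell+1$ entries fit some $u'\ne u$. At least one of them has index $i\notin J$, and so it also fits $u$. At least one of them, $(\alpha_j,\varphi_j)$, does not fit $u$, and so $j\in J$. By symmetry of the polynomials,
$$\varphi_j(\alpha_i)=u'(\alpha_i,\alpha_j)=u(\alpha_i,\alpha_j)=u(\alpha_j,\alpha_i).$$
Thus $\alpha_i$ is a root of the fixed nonzero polynomial $\varphi_j-u(\alpha_j,\cdot)$. This has probability at most $\ell/N$ for each pair $(i,j)$, which proves (9).

*Step 2: Reduction to linear equations.* Let $\mathcal L_j$ be the span of the functions of at most $j$ entries of $z$. Let $\Pi_u^j$ be the orthogonal projection onto $\mathcal L_j$ in $L^2(P_u)$. Since $P_u$ is a product law, the Hoeffding decomposition gives
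$$\Pi_u^jf=\sum_{|J|\le j}f_J,\qquad f_J=\sum_{I\subseteq J}(-1)^{|J\setminus I|}\,\mathbb E_u[f\mid Z_I].$$
In particular,
$$\|\Pi_u^jf\|\le C\max_{|J|\le j}\|\mathbb E_u[f\mid Z_J]\|.\tag{10}$$

The weights $w_v=2\cdot\mathbf 1\{Z_0=v\}-1/|\mathcal U|$ sum to one and satisfy $\mathbb E[w_v\mid U]=\mathbf 1\{U=v\}$. Set $F=\sum_{v\in\mathcal U}w_vF_v(Z)$. It suffices to find functions $F_v$ such that:

- (E1) $\Pi_v^\ell F_v=\psi(v)$ for all $v$;
- (E2) $\Pi_u^{\ell-1}F_v=\psi(u)$ for all $u\ne v$;
- (E3) $\sum_vP(U=v,Z=z)F_v(z)=0$ for all $z$.

Here (E1) gives property 1 when $0\notin J$. Together with (E2), it gives property 1 when $0\in J$. Equation (E3) is property 2.

*Step 3: Interpolation on thin vectors.* Call $z$ *thin* if at most $\ell$ of its entries are non-blank. Let $f$ be supported on thin vectors, and let $z$ be thin with non-blank set $J$. Then $\mathbb E_u[f\mid Z_J=z_J]$ equals $2^{|J|-b}f(z)$ plus a combination of values of $f$ at thin vectors with more non-blank entries. The weights in that combination are nonnegative and sum to at most one. Downward induction on $|J|$ gives $\|f\|\le C\|\Pi_u^\ell f\|$.

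Products of at most $\ell$ indicators of shares, of distinct types, form a basis of $\mathcal L_\ell$. So $\dim\mathcal L_\ell$ is the number of thin vectors. Hence there is a linear map $T_u$ on $\mathcal L_\ell$ with
$$T_uy\text{ supported on thin vectors},\qquad\Pi_u^\ell T_uy=y,\qquad\|T_uy\|\le C\|y\|.$$
The same induction shows that a signed measure on thin vectors is zero if all its marginals of order at most $\ell$ vanish.

*Step 4: Interpolation on decodable vectors.* There is also a linear map $\Lambda_u$ on $\mathcal L_{\ell-1}$ with
$$\Lambda_uy\text{ supported on vectors decoding to }u,\qquad\Pi_u^{\ell-1}\Lambda_uy=y,\qquad\|\Lambda_uy\|\le C\|y\|.$$
To construct it, put $c_i=\mathbf 1\{z_i\text{ fits }u\}/P_u(Z_i\text{ fits }u)$. Then $0\le c_i\le4$ and $\mathbb E_uc_i=1$. For $|J|\le\ell-1$, let $\vartheta_J$ be the multilinear polynomial in $(c_i)_{i\notin J}$ that, on binary inputs, indicates the presence of at least $\ell+1$ ones. All its monomials have degree at least $\ell+1$, so it is supported on vectors decoding to $u$.

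Let $I$ be disjoint from $J$, with $|I|+|J|\le\ell-1$. Conditioning on $Z_I$ replaces at least $\ell+1$ inputs of $\vartheta_J$ by one. Thus $\mathbb E_u[\vartheta_J\mid Z_I]=1$. For a Hoeffding component $y_J$ of $y$, it follows that $y_J\vartheta_J-y_J$ has only components of order at least $\ell$. So $\Lambda_uy=\sum_Jy_J\vartheta_J$ has the stated properties.

*Step 5: Solving the equations.* Let $y=(y_{v,u})_{u\ne v}$ be an array of elements of $\mathcal L_{\ell-1}$, and let $\|y\|$ be their largest norm. Define
$$G_v=\sum_{u\ne v}\Lambda_uy_{v,u},\qquad\bar G(z)=\sum_vP(U=v\mid Z=z)\,G_v(z),$$
$$F_v=G_v-\bar G+T_v\big(\psi(v)-\Pi_v^\ell(G_v-\bar G)\big).$$
At most $2^b$ terms of $G_v$ are nonzero at any point, so $\|G_v\|,\|\bar G\|\le C\|y\|$.

Equation (E1) holds by construction. The signed measure in (E3) vanishes off the thin vectors, by the definition of $\bar G$. Its marginals of order at most $\ell$ vanish by (E1) and (8). By Step 3, (E3) therefore holds for every $y$.

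It remains to choose $y$ so that (E2) holds. Fix $u$, and consider a vector $z$ that decodes to no polynomial other than $u$. At this vector, $G_u=0$, and $G_v=\Lambda_uy_{v,u}$ for $v\ne u$. If $z$ does not decode to $u$ either, then $\bar G(z)=0$. If it does, more of its entries fit $u$ than fit any other polynomial. In that case $P(U=u\mid Z=z)\to1$ as $\nu\to0$.

For fixed $N$ there are finitely many pairs $(u,z)$. So we can choose $\nu$ such that $|\bar G(z)|\le C\|y\|/N$ in all these cases. Combining this with (9) and (10) gives, for $j\le\ell$ and $v\ne u$,
$$\|\Pi_u^jG_u\|+\|\Pi_u^j\bar G\|+\|\Pi_u^j(G_v-\Lambda_uy_{v,u})\|\le C\|y\|/N.$$

The map $y\mapsto(\Pi_u^{\ell-1}F_v)_{u\ne v}$ is affine, and its linear part has entries
$$\Pi_u^{\ell-1}G_v-\Pi_u^{\ell-1}\bar G-\Pi_u^{\ell-1}T_v\Pi_v^\ell(G_v-\bar G).$$
By the last estimate and the bounds on $T_v$ and $\Pi_u^{\ell-1}$, each entry differs from $y_{v,u}$ by at most $C\|y\|/N$. For $N>C$, the linear part is invertible. Some array $y$ therefore satisfies (E2). ∎
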